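# Learned Direct Feedback Can Need Exponentially More Samples than Backpropagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct feedback replaces the backward pass of backpropagation (BP) with one matrix per layer. Recent methods, including direct feedback propagation (DFP), try to close the resulting performance gap by learning these matrices. We prove that no rule for learning them can close it in general.

For every fixed first-layer width, we give a scalar regression task in dimension $d$ that a two-branch ReLU network learns from $O(d)$ samples, by one BP step followed by readout training. Under direct feedback and momentum-free SGD on fresh samples, the same network stays near chance for $e^{\Omega(d)}$ samples. This holds for all feedback matrices chosen before the batch on which they act, even by a rule that knows the target. Learning rates, batch sizes and the training of the upper layers are unrestricted. The separation extends to deep fully connected networks, where our BP guarantee uses a hand-built initialization. There it persists when the feedback uses the activation derivatives of the lowest 99% of the layers.

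The exponential bound requires the first-layer width to equal the number of hidden features of the task, and this condition is sharp for our class of rules. For two-branch networks of any width $q$, trained with any optimizer that does not know the target, we prove a lower bound of order $d/(q\log 2B)$ on the number of steps at batch size $B$. BP needs a constant number.

## 1 Introduction

BP computes the learning signal of a layer from that of the layer above, so the layers must wait for one another. Direct feedback alignment (DFA) removes this wait by sending the output error to each layer through a fixed random matrix (Nøkland, 2016). It loses much of BP's accuracy, especially in narrow and convolutional layers (Launay et al., 2019).

A natural diagnosis is that the matrices are poorly chosen, and several methods therefore learn them (Webster et al., 2021; Caillon et al., 2026). DFP (Anonymous, 2026) drives each feedback matrix toward the product of the transposed forward weights above it. Its feedback update does not need the forward pass, and in a limit of separated timescales it recovers BP in linear networks. Its authors attribute the weakness of DFA mainly to fixed feedback. They also suggest that accounting for nonlinearities in the feedback update could bring DFP closer to BP.

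This raises a question about the whole approach. Can sufficiently good feedback dynamics make a nonlinear network learn, with polynomial overhead, whatever it learns by BP?

We show that they cannot. In our tasks, a binary cue reverses the effect of the input on the label. The activation derivatives of a late layer tell BP which way the effect goes, but direct feedback omits them. It is easy to see that the mean update then contains no new information about the hidden features. The difficulty is the noise. An adaptive rule can keep favorable fluctuations and discard the others, and with one spare neuron such a rule succeeds quickly. We prove that, without a spare neuron, every such strategy fails.

Our contributions are the following.

- We prove an $\exp(\Omega(d/(m\log em)))$ sample lower bound for learning $m$ features in a layer of width $m$ by direct feedback and momentum-free SGD. The feedback is chosen before each fresh batch and may depend on the target. We assume no bound on weights, gradients or step sizes (Section 3).
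- We show that layer-wise BP learns from $O(d)$ samples for fixed $m$, which gives an exponential separation. We extend the separation to deep fully connected networks with partially restored activation derivatives, using a hand-built initialization for BP (Sections 4.1 and 4.2).
- For two-branch networks of arbitrary width and arbitrary optimizers, we prove a polynomial lower bound on the number of steps. It is tight in its model up to a logarithm (Section 4.3).

## 2 Background and Related Works

### 2.1 Backpropagation

Take a network with weights $\Theta_0,\dots,\Theta_{L-1}$, scalar output $f$ and loss $\frac12(f-y)^2$. Let $D_\ell$ be the diagonal matrix of activation derivatives in hidden layer $\ell$. On input $x$, BP changes the first layer by

$$\Delta\Theta_0=-\eta_\Theta\,(f-y)\,\big(D_1\Theta_1^\top D_2\Theta_2^\top\cdots D_{L-1}\Theta_{L-1}^\top\big)\,x^\top .\tag{1}$$

### 2.2 Direct Feedback

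Direct feedback replaces the product in Equation 1 by $D_1\Psi_1$. DFA keeps $\Psi_1$ fixed. DFP sets $\Psi_L=I$ and uses

$$\Psi_\ell\leftarrow\Psi_\ell-\eta_\Psi(\Psi_\ell-\Theta_\ell^\top\Psi_{\ell+1}).$$

It also penalizes $\|\Theta_\ell^\top\Theta_\ell-I\|_F^2$. Two properties of DFP shape our model. The feedback applied to a batch is determined before that batch is drawn. The gradient of the penalty, $4(\Theta_\ell\Theta_\ell^\top-I)\Theta_\ell$, only mixes the rows of $\Theta_\ell$.

### 2.3 Related Work

Launay et al. (2019) observed that narrow layers prevent DFA from aligning. Refinetti et al. (2021) explained why convolutional weights cannot align with generic fixed feedback. Neither argument excludes learned feedback. Closest to our conclusion, Lin et al. (2026) argue that updating a feedback matrix cannot make it represent a nonlinear subnetwork, and they support this with experiments. A mismatch with the gradient does not itself imply a failure to learn, and we know of no earlier sample lower bound that covers arbitrary learned direct feedback. Limitations of other local rules are studied by Baldi & Sadowski (2016) and Wu et al. (2026).

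Closest in method, Barzilai & Shamir (2026) prove lower bounds for SGD on multi-index models by analyzing its trajectory directly. Their bounds rely on control of the gradient scale and of a gradient condition number. Such control is unavailable when the feedback is arbitrary.

We borrow several tools. The determinant that we use as a potential appears in convergence proofs for subspace estimation (De Sa et al., 2015; Zhang & Balzano, 2016). Our BP schedule follows Damian et al. (2022). The counting of linear pieces follows Telgarsky (2016), and the covering bound on mutual information follows Yang & Barron (1999). The tasks resemble the context-dependent decisions studied by Mante et al. (2013).

## 3 Methodology

**Cued tasks.** Let $U\in\mathbb R^{d\times m}$ have orthonormal columns. Fix links $g_1,\dots,g_k:\mathbb R^m\to\mathbb R$, each either bounded by one or linear with norm at most one. A sample consists of an input $x\sim N(0,I_d)$, a uniform context $j\in[k]$, a uniform cue $s\in\{\pm1\}$ and the label

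$$y=f^\star+\rho,\qquad f^\star=s\,g_j(U^\top x),\qquad \rho\sim N(0,1).\tag{2}$$

Here $x,j,s,\rho$ are independent. The *linear task* has $k=m$ and $g_j(t)=t_j$. We measure a predictor by

$$\mathcal R(f)=\mathbb E(f-f^\star)^2\,/\,\mathbb E(f^\star)^2,$$

so that the chance predictor $f=0$ has $\mathcal R=1$.

**Networks.** A *two-branch network* reads $x$ through a first layer with weights $W\in\mathbb R^{q\times d}$. The pair $(j,s)$ enters after that layer. The rest of the architecture is arbitrary, so the output can be any function of $(j,s,Wx)$.

**Learning rules.** Let the history $\mathcal H_t$ consist of $U$, all samples before step $t$ and the rule's own randomness. Step $t$ draws a fresh batch, whose size is fixed in advance, and sets

$$W_{t+1}=M_tW_t-\sum_b(f_b-y_b)\,\gamma_b\,x_b^\top .\tag{3}$$

We call the rule *cue-blind* if the following two conditions hold.

- The matrix $M_t\in\mathbb R^{q\times q}$ and the vectors $\gamma_b\in\mathbb R^q$ are functions of $\mathcal H_t$ and of the pairs $(j_{b'},W_tx_{b'})$ in the current batch.
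- The output $f_b$ is a function of the same quantities and of $s_b$.

On a two-branch network, DFP with SGD is cue-blind. The vector $\gamma_b$ is a multiple of $D_1\Psi_1$, and $M_t$ accounts for weight decay and the orthogonality penalty. The same holds for DFA and for any feedback learned from earlier batches. The upper layers may be trained by exact BP, or reset at every step by an oracle that knows $U$. BP also has the form of Equation 3, but its $\gamma_b$ depends on the single additional bit $s_b$.

Let $P_W$ be the orthogonal projector onto the row space of $W$, and define

$$\Phi(W)=\det(U^\top P_WU)\in[0,1].$$

This quantity is close to one only if the layer captures all $m$ features.

**Theorem 1 (Lower bound for all feedback dynamics).** *There are absolute constants $c,C>0$ with the following property. Let $q=m$, and let $U$ be uniformly distributed and independent of $W_0$. For every cued task and every cue-blind rule using $N\ge1$ samples in total,*

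$$\mathbb P\big(\Phi(W_t)\ge\tfrac12\text{ at some step }t\big)\le CN\exp\Big(-\frac{c\,d}{m\log(em)}\Big).$$

Appendix A.1 gives the proof. For $W$ of full rank, $\Phi=\det(WU)^2/\det(WW^\top)$. Mixing rows cannot increase this ratio. The rest of the update has mean zero, and its noise enlarges the denominator through about $d$ irrelevant directions. We show that a high power of $\Phi$ is therefore almost a supermartingale. Small steps are handled by an expansion. Large steps are handled by a self-normalized bound that is uniform in the batch size and in the conditioning of the feedback.

## 4 Results

We first compare Theorem 1 with BP. We then treat fully connected networks, and finally wider layers and other optimizers.

### 4.1 Separation from Backpropagation

Let $o\in\mathbb R^{2k}$ be the one-hot code of $(j,s)$. Consider the two-branch network

$$h=\operatorname{ReLU}(Wx+\mathbf 1)-\mathbf 1\in\mathbb R^m,\qquad f=\sum_{i=1}^n a_i\operatorname{ReLU}(v_i^\top h+r_i^\top o).\tag{4}$$

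Initialize $W=0$, and draw the entries of $a_i,v_i,r_i$ independently from $N(0,1)$. *Layer-wise BP* takes one SGD step on $W$ and then $T$ SGD steps on $a$, each on a fresh batch of size $B$.

**Theorem 2 (One backpropagated step suffices).** *Suppose that the vectors $\mu_j=\mathbb E_{t\sim N(0,I_m)}[g_j(t)\,t]$ span $\mathbb R^m$, and let $\varepsilon\in(0,1)$. There are $n,T,C_g$ and learning rates, depending only on the links and on $\varepsilon$, with the following property. For all $d$ and $U$, layer-wise BP with $B\ge C_gd$ attains $\mathcal R\le\varepsilon$ with probability at least $1-\varepsilon$. For the linear task, $n,T,C_g$ are polynomial in $m/\varepsilon$.*

**Corollary 1 (Exponential separation).** *Let $U$ be uniform, and use the network and initialization above.*

*(a) For every fixed $m$ and $\varepsilon$, there are links for which layer-wise BP attains $\mathcal R\le\varepsilon$ from $O(d)$ samples with probability at least $1-\varepsilon$. On the same task, each cue-blind rule has $\mathcal R\ge1-\varepsilon$ throughout its first $e^{\Omega(d)}$ samples, with probability $1-e^{-\Omega(d)}$.*

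*(b) Fix $\alpha\in(0,1)$ and take the linear task with $m\le d^{1-\alpha}$. Layer-wise BP attains $\mathcal R\le\varepsilon$ from $\operatorname{poly}(d/\varepsilon)$ samples with probability at least $1-\varepsilon$. Each cue-blind rule has $\mathcal R\ge1/(2m)$ throughout its first $\exp(\Omega(d^\alpha/\log d))$ samples, with probability $1-o(1)$.*

Direct feedback trains the readout exactly as BP does. The entire separation therefore comes from one backward pass over one batch.

### 4.2 Fully Connected Networks

In a fully connected network, the first layer sees the cue, and a rule could try to expose it through that layer's activation derivatives. The rule could also use the derivatives of further layers. The next theorem allows both. We encode $(j,s)$ in one integer input $\iota$, whose range is exponential in the depth. We continue to write $W$ for the first-layer weights from $x$.

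**Theorem 3 (Restoring most activation derivatives does not suffice).** *Fix $m$ and $\varepsilon,\alpha\in(0,1)$. There are constants $w,c',C'>0$ with the following property. For all $L\ge6$ and $d\ge m$, there is a task on inputs $(x,\iota)\in\mathbb R^{d+1}$, with $U$ uniform, and a fully connected ReLU network of depth $L$, first-layer width $m$ and hidden widths at most $w$, such that:*

*(a) Layer-wise BP attains $\mathcal R\le\varepsilon$ from $C'd$ samples with probability at least $1-\varepsilon$. Its initialization is independent of $U$ and contains a hand-built decoder of $\iota$, which stays frozen.*

*(b) Consider any rule of the form of Equation 3 in which $W_0$ is independent of $U$ and $f_b$ is the network output. Suppose that $M_t$ and all other weights are functions of $\mathcal H_t$. Suppose also that $\gamma_b$ is a function of $\mathcal H_t$, $W_tx_b$ and the activation derivatives of the lowest $\lfloor\alpha L\rfloor$ layers on sample $b$. Then $\mathcal R\ge1-\varepsilon$ throughout the first $N\ge 1$ samples, except with probability $C'N(e^{-c'd}+2^{-L})$.*

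For $L=d$, the network has $O(d)$ parameters and the separation is exponential in its size. Part (b) includes exact BP through the lowest $\lfloor\alpha L\rfloor$ layers, with one direct connection across the remaining layers.

### 4.3 Wider Layers and Arbitrary Optimizers

Momentum and Adam do not have the form of Equation 3. To cover them, define a *general direct feedback learner* on a two-branch network of width $q\le d$ as follows.

- It does not know $U$. Before each batch, it chooses $W_t$ and all other weights as arbitrary functions of its past observations and its own randomness.
- It forms $f_b$ and $\gamma_b$ as a cue-blind rule does, with its own observations in place of $\mathcal H_t$.
- It observes every $(j_b,s_b,y_b,W_tx_b)$, together with the matrix $G_t=\sum_b(f_b-y_b)\gamma_bx_b^\top$.

If $\gamma_b$ is the vector of first-layer activation derivatives, the direct feedback gradient is proportional to $\operatorname{diag}(\Psi_1)G_t$. This learner can therefore choose $\Psi_1$ after seeing the current activities and labels, and pass the result to any optimizer.

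**Theorem 4 (Step complexity).** *Take the linear task with $m=1$ and $U$ uniform. After $T$ steps with batch size $B$, every general direct feedback learner satisfies*

$$\mathbb E\,\mathcal R\ge1-\frac{C\,(T+1)\,q\log(2B)}{d},$$

*where $C$ is an absolute constant.*

At constant width and polynomial batch size, direct feedback thus needs $\Omega(d/\log d)$ steps. By Theorem 2, BP needs $O(1)$ steps already at width one. Both lower bounds are sharp in their models, in the following sense.

**Proposition 1 (Sharpness).** *(a) On the linear task with $q=m+1$, a cue-blind rule attains $\mathbb E\mathcal R\le m(2d+2)/N$ from $N+1$ samples. (b) In the setting of Theorem 4, a general direct feedback learner attains $\mathbb E\mathcal R\le3d/B$ in $\lceil d/q\rceil$ steps.*

## 5 Discussion and Future Work

Our results are consistent with the tracking theorem of Anonymous (2026). The feedback may follow the chain of transposed weights perfectly, and Theorem 1 still applies. It also applies if the feedback follows the true Jacobian averaged over the data. On cued tasks, what BP gains is a signal that changes with the cue of the individual sample. A nonlinear surrogate that reads the cue, of the kind proposed by Lin et al. (2026), is outside our lower bounds. So is a method that occasionally takes a full BP step.

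The theorems concern constructed tasks with scalar output, squared loss and fresh samples. They do not predict the gap on a particular image benchmark. The rule in Proposition 1(a) uses a neuron as a replay buffer, which DFP is not designed to do. We have not determined whether DFP itself remains exponentially slow in wider layers or under Adam. In those cases we prove only Theorem 4.

## 6 Conclusion

Learning the feedback matrices cannot make direct feedback a general substitute for BP. Under momentum-free SGD, a layer with exactly as many neurons as the task requires can need exponentially many samples, even when its feedback is chosen with knowledge of the target. In two-branch networks, wider layers and other optimizers still require a number of steps proportional, up to a logarithm, to the input dimension divided by the width.

## References

Anonymous. Learning to backpropagate via coupled direct feedback dynamics. arXiv:2612.16729, 2026.

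P. Baldi and P. Sadowski. A theory of local learning, the learning channel, and the optimality of backpropagation. *Neural Networks*, 2016.

D. Barzilai and O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704, 2026.

P. Caillon, E. Fagnou, B. Delattre, and A. Allauzen. Scaling direct feedback learning with Jacobian alignment guarantees. *ICLR*, 2026.

M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

A. Damian, J. Lee, and M. Soltanolkotabi. Neural networks can learn representations with gradient descent. *COLT*, 2022.

C. De Sa, K. Olukotun, and C. Ré. Global convergence of stochastic gradient descent for some non-convex matrix problems. *ICML*, 2015.

A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.*, 1988.

K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 1991.

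J. Launay, I. Poli, and F. Krzakala. Principled training of neural networks with direct feedback alignment. arXiv:1906.04554, 2019.

W. Lin, Y. Fan, C. Ma, Y. Feng, J. Wang, K.-C. Wong, and Q. Lin. Nonlinear direct feedback alignment for scalable backpropagation-free training. arXiv:2610.36718, 2026.

V. Mante, D. Sussillo, K. Shenoy, and W. Newsome. Context-dependent computation by recurrent dynamics in prefrontal cortex. *Nature*, 2013.

A. Nøkland. Direct feedback alignment provides learning in deep neural networks. *NeurIPS*, 2016.

M. Refinetti, S. d'Ascoli, R. Ohana, and S. Goldt. Align, then memorise: the dynamics of learning with feedback alignment. *ICML*, 2021.

M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

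M. Webster, J. Choi, and C. Ahn. Learning the connections in direct feedback alignment. 2021.

Z. Wu, H. Liu, and T. Chen. The price of locality: why forward-forward underperforms backpropagation? arXiv:2609.33240, 2026.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

D. Zhang and L. Balzano. Global convergence of a Grassmannian gradient descent algorithm for subspace estimation. *AISTATS*, 2016.

## A Appendix

Throughout, $c$ and $C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean or operator norm. We use the standard properties of the sub-Gaussian and sub-exponential norms $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$, and the standard singular value bounds for Gaussian matrices (Vershynin, 2018). We also use three cited results.

- **Reweighting** (Cohen et al., 2015, Lemma 1). Given finitely many $z_b\in\mathbb R^q$ and $r\ge1$, there are weights $w_b\in[0,1]$, at most $qr$ of them different from one, such that $w_b^2z_b^\top\Sigma^+z_b\le1/r$ for all $b$. Here $\Sigma=\sum_bw_b^2z_bz_b^\top$.
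- **Matrix Chernoff** (Tropp, 2012, Theorem 1.1). If $0\preceq X_b\preceq aI$ are independent $q\times q$ matrices with $\sum\mathbb EX_b\succeq\mu I$, then $\sum X_b\succeq\frac\mu2I$ except with probability $qe^{-\mu/(8a)}$.
- **Matrix Bernstein** (Tropp, 2012, Theorem 6.2). Let $X_b$ be independent, centered, symmetric $q\times q$ matrices with $\mathbb EX_b^l\preceq\frac{l!}2a^{l-2}A_b^2$ for all integers $l\ge2$. With $v=\|\sum A_b^2\|$, we have $\mathbb P(\lambda_{\max}(\sum X_b)\ge t)\le q\exp(-t^2/(2v+2at))$.

If $u$ is uniform on the unit sphere and $P$ is a fixed projector of rank at most $q$, then

$$\mathbb E\exp\big(\tfrac d4\|Pu\|^2\big)\le2^{q/2}.\tag{5}$$

To see this, write a standard Gaussian vector as $x=\|x\|u$ and apply Jensen's inequality over $\|x\|^2$ to $\mathbb Ee^{\|Px\|^2/4}\le2^{q/2}$.

### A.1 Proof of Theorem 1

**Normalizing the error.** Consider one step from $W$ to $W'$. Using only the history, choose $V\in\mathbb R^{q\times d}$ with orthonormal rows whose span contains the rows of $W$. Let $\mathcal F$ consist of the history and all pairs $(j_b,Vx_b)$. We work conditionally on $\mathcal F$, under which the samples remain independent. Set

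$$x_b^\perp=(I-V^\top V)x_b,\qquad \bar g_b=\mathbb E[g_{j_b}(U^\top x_b)\mid\mathcal F],\qquad \chi_b=g_{j_b}(U^\top x_b)-\bar g_b+s_b\rho_b .$$

The pair $(\chi_b,x_b^\perp)$ is centered and independent of $s_b$. Moreover, $\mathbb E\chi_b^2\ge1$ and $\|\chi_b\|_{\psi_2}\le C$. By cue-blindness,

$$y_b-f_b=s_b\chi_b+e_b^{s_b}$$

for two $\mathcal F$-measurable numbers $e_b^+$ and $e_b^-$. Define

$$\bar e_b=\max(1,|e_b^+|,|e_b^-|),\qquad \epsilon_b=(y_b-f_b)/\bar e_b,\qquad \bar\gamma_b=\bar e_b\gamma_b .$$

The update becomes $W'=MV+\sum_b\epsilon_b\bar\gamma_bx_b^\top$, where $M$ and $\bar\gamma_b$ are fixed given $\mathcal F$. Each $\epsilon_b$ has a density. Since $|\epsilon_b|\le1+|\chi_b|$ and $\mathbb Es_b=0$, we have

$$\|\epsilon_b\|_{\psi_2}\le C,\qquad\mathbb E\epsilon_b^2\ge\tfrac12,\qquad\mathbb E[\epsilon_bx_b^\perp]=0,\qquad\mathbb E[\epsilon_b\chi_b]=0.\tag{6}$$

Let $\Gamma\in\mathbb R^{B\times q}$ have rows $\epsilon_b\bar\gamma_b^\top$, and let $\Pi$ be the orthogonal projector onto its column space.

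**Lemma 1.** *Let the $\xi_b$ be standard Gaussian vectors of a common dimension at most $q$. Suppose that the pairs $(\epsilon_b,\xi_b)$ are independent across $b$ and that $\mathbb E[\epsilon_b\xi_b]=0$. If $\Xi$ has rows $\xi_b^\top$, then $R=\|\Pi\Xi\|$ satisfies $\|R^2\|_{\psi_1}\le Cq\log(eq)$.*

*Proof.* Fix $r\ge1$ and apply the reweighting result to the vectors $\bar\gamma_b$. Let $J=\{b:w_b\ne1\}$ and $z_b=(\Sigma^+)^{1/2}w_b\bar\gamma_b$. Then $|J|\le qr$ and $\|z_b\|^2\le1/r$, and $\sum z_bz_b^\top$ is the projector onto the range of $\Sigma$. We claim that, except with probability $Cqe^{-cr}$,

$$\Gamma^\top\Gamma\succeq\Sigma/8,\qquad\|\Xi_J\|\le C\sqrt{qr},\qquad\Big\|\sum_{b\notin J}\epsilon_bz_b\xi_b^\top\Big\|\le C\sqrt{qr}.$$

For the first bound, Equation 6 gives $\mathbb E\min(\epsilon_b^2,C)\ge1/4$. Apply matrix Chernoff to $\min(\epsilon_b^2,C)z_bz_b^\top$ on the range of $\Sigma$, and use $w_b\le1$. The second bound is the usual one for a Gaussian matrix.

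For the third, let $X_b$ be the symmetric dilation of $\epsilon_bz_b\xi_b^\top$. Then

$$X_b^l\preceq\|X_b\|^{l-2}X_b^2,\qquad X_b^2=\epsilon_b^2\operatorname{diag}\big(\|\xi_b\|^2z_bz_b^\top,\ \|z_b\|^2\xi_b\xi_b^\top\big).$$

Hölder's inequality and the sub-Gaussian moment bounds give

$$\mathbb EX_b^l\preceq\tfrac{l!}2\big(C\sqrt{q/r}\big)^{l-2}\,C\operatorname{diag}\big(q\,z_bz_b^\top,\ \|z_b\|^2I\big).$$

Matrix Bernstein therefore applies with $v\le Cq$ and $a=C\sqrt{q/r}$, which proves the claim.

For $b\notin J$ we have $\bar\gamma_b=\Sigma^{1/2}z_b$. On the event of the claim, every $\theta\in\mathbb R^q$ thus satisfies

$$\|\Xi^\top\Gamma\theta\|\le C\sqrt{qr}\,\big(\|\Gamma\theta\|+\|\Sigma^{1/2}\theta\|\big)\le C\sqrt{qr}\,\|\Gamma\theta\|.$$

Hence $\mathbb P(R^2>Cqr)\le Cqe^{-cr}$ for all $r\ge1$, and the lemma follows. ∎

**The potential.** From now on $q=m$. Set

$$p=\frac{c_0\,d}{m\log(em)},\qquad\mathcal V(W)=\min\{1,(2\Phi(W))^p\}.$$

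We will choose small absolute constants $\kappa$, $\tau_0$ and $c_0$, in that order. We may then assume that $d/(m\log em)$ exceeds any prescribed absolute constant, because otherwise Theorem 1 is trivial for large $C$. In particular, $p\ge1$ and $m\le\kappa d/100$.

**Lemma 2.** *A step with batch size $B$ satisfies $\mathbb E[\mathcal V(W')\mid\mathcal H_t]\le\mathcal V(W)+CBe^{-cp}$.*

*Proof.* Write $\Phi=\Phi(W)$ and $\Phi'=\Phi(W')$. We can choose $V$ with $\Phi(V)=\Phi$. Indeed, if $W$ is rank deficient, we include in $V$ a row orthogonal to $U$ and to the rows of $W$, and both values are zero.

Except with probability $Be^{-cd}$, every sample satisfies $\|Vx_b\|^2\le\kappa d$. Condition on $\mathcal F$ within this event. We prove $\mathbb E\mathcal V(W')\le\mathcal V(W)+Ce^{-cp}$ for all fixed $M$ and $\bar\gamma_b$.

**Reduction.** Let $M'=M+\sum_b\epsilon_b\bar\gamma_b(Vx_b)^\top$. We may assume that $\mathbb EM'$ is invertible. The general case follows by perturbing $M$ and applying Fatou's lemma, since $\mathcal V$ is lower semicontinuous.

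Multiplying $M$ and all $\bar\gamma_b$ on the left by $(\mathbb EM')^{-1}$ preserves the row space of $W'$. We may therefore assume that

$$M'=I+Z,\qquad Z=\sum_b(\epsilon_b-\mathbb E\epsilon_b)\bar\gamma_b(Vx_b)^\top .$$

The determinant of $M'$ is a nonzero polynomial in the $\epsilon_b$, so $M'$ is almost surely invertible.

Put $\sigma^2=\sum_b\|\bar\gamma_b\|^2$. Equation 6 gives

$$\mathbb E\|\Gamma\|_F^2\ge\sigma^2/2,\qquad\big\|\,\|\Gamma\|_F^2\big\|_{\psi_1}\le C\sigma^2,\qquad\big\|\,\|Z\|_F^2\big\|_{\psi_1}\le C\kappa d\sigma^2.\tag{7}$$

For the last bound, each entry of $Z$ is a sum of independent centered sub-Gaussian variables, and we add the squared $\psi_2$ norms of the entries.

**The new row space.** Let $A=VU$ and $S=A^\top A$, so that $\Phi=\det S$. By polar decomposition,

$$(I-V^\top V)U=Q(I-S)^{1/2},$$

where $Q$ has $m$ orthonormal columns orthogonal to the rows of $V$. Let $Q'$ be an orthonormal basis of the remaining $d-2m$ dimensions. Let $X$ have rows $x_b^\top$, and put $\Xi=XQ$ and $G=XQ'$. Both are standard Gaussian matrices. Since $Q'^\top U=0$, the matrix $G$ is independent of $\Xi$ and of the $\epsilon_b$.

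With $K=\Gamma M'^{-\top}$, we have $M'^{-1}W'=V+K^\top\Xi Q^\top+K^\top GQ'^\top$. Put $H=\Pi\Xi(I-S)^{1/2}$. Since $\Pi K=K$,

$$\Phi'=\frac{\det(A+K^\top H)^2}{\det\big(I+K^\top\Xi\Xi^\top K+K^\top GG^\top K\big)}.\tag{8}$$

Let $\lambda=8\|\Pi\Xi\|^2/d$. Lemma 1 gives $\|p\lambda\|_{\psi_1}\le Cc_0$. Define

$$\mathcal G=\Big\{K^\top GG^\top K\succeq\tfrac d4K^\top K,\quad\lambda\le\tfrac1{200}\Big\}.$$

The restriction of $G$ to the column space of $\Gamma$ is a Gaussian matrix with at most $m$ rows and $d-2m$ columns. The first condition thus fails with probability at most $Ce^{-cd}$, and $\mathbb P(\mathcal G^c)\le Ce^{-cp}$.

The Cauchy–Binet formula and the Cauchy–Schwarz inequality give

$$\det(A+K^\top H)^2\le\det\big(I+\tfrac d8K^\top K\big)\,\det\big(S+\tfrac8dH^\top H\big).$$

The last factor is at most $\det(\lambda I+(1-\lambda)S)$. On $\mathcal G$ this is at most $\Phi+\lambda$, by repeated use of

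$$(\lambda+(1-\lambda)a)(\lambda+(1-\lambda)b)\le\lambda+(1-\lambda)ab\qquad(a,b,\lambda\in[0,1]).$$

Also, $(1+t)/(1+2t)\le e^{-\min(t,1)/3}$ for $t\ge0$. Applying this to the eigenvalues of $\frac d8K^\top K$ yields, on $\mathcal G$,

$$\Phi'\le(\Phi+\lambda)\Lambda,\qquad\Lambda=\exp\Big(-\tfrac13\min\big\{1,\tfrac d8\|K\|_F^2\big\}\Big).\tag{9}$$

If $\Phi\le1/8$, then $\mathcal V(W')\le2^{-p}$ on $\mathcal G$, and we are done. If $\Phi\ge1/2$, then $\mathcal V(W)=1$ and there is nothing to prove. In the remaining range, it suffices to show that $(\Phi'/\Phi)^p$ has expectation at most one after we discard an event of probability $Ce^{-cp}$. We distinguish two cases according to $\tau=pd\sigma^2$.

**Small steps: $\tau\le\tau_0$.** By Equation 7, except with probability $Ce^{-cp}$,

$$\|Z\|_F\le\tfrac12,\qquad d\|\Gamma\|_F^2\le1.$$

Work on the intersection of this event with $\mathcal G$. Let $L_0=(I-S)^{1/2}A^{-1}$ and $F=\Gamma^\top\Xi L_0$. In terms of the eigenvalues $\lambda_i(S)\in(0,1]$,

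$$\|L_0\|_F^2=\sum_i\big(\lambda_i(S)^{-1}-1\big)\le\Phi^{-1}-1\le7.$$

Consequently $6\|F\|_F^2\le\frac{42}8\lambda d\|\Gamma\|_F^2\le\frac d{20}\|\Gamma\|_F^2$.

The numerator in Equation 8 equals $\Phi\det(I+M'^{-1}F)^2$. Every square matrix $E$ satisfies $\log(\det(I+E)^2)\le2\operatorname{tr}E+\|E\|_F^2$. Using $M'^{-1}=I-M'^{-1}Z$ and $\|M'^{-1}\|\le2$, we obtain

$$\log\big(\det(I+M'^{-1}F)^2\big)\le2\operatorname{tr}F+2\|Z\|_F^2+6\|F\|_F^2.$$

Since $\|K\|_F\ge\frac23\|\Gamma\|_F$, the logarithm of the denominator in Equation 8 is at least

$$\log\big(1+\tfrac d9\|\Gamma\|_F^2\big)\ge\tfrac d{10}\|\Gamma\|_F^2.$$

Thus $(\Phi'/\Phi)^p\le e^Y$ on our event, where

$$Y=p\Big(2\operatorname{tr}F+2\|Z\|_F^2-\tfrac d{20}\|\Gamma\|_F^2\Big).$$

We now bound $\mathbb Ee^Y$ without restricting to that event. By Equation 6, $\operatorname{tr}F=\sum_b\epsilon_b\xi_b^\top L_0\bar\gamma_b$ is a sum of independent centered terms with $\psi_1$ norms at most $C\|\bar\gamma_b\|$. Bernstein's inequality gives $\|\operatorname{tr}F\|_{\psi_1}\le C\sigma$. We also have $p^2\sigma^2=\tau p/d\le c_0\tau$. Together with Equation 7, for small $\kappa$,

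$$\mathbb EY\le\big(C\kappa-\tfrac1{40}\big)\tau\le-\tfrac{\tau}{80},\qquad\|Y\|_{\psi_1}^2\le C(c_0+\tau_0)\tau .$$

For sufficiently small $\tau_0$ and $c_0$, the sub-exponential moment bound gives

$$\mathbb Ee^Y\le\exp\big(\mathbb EY+C\|Y\|_{\psi_1}^2\big)\le1.$$

**Large steps: $\tau>\tau_0$.** By Equation 7 and the Paley–Zygmund and Markov inequalities, with probability at least $c$ we have both $\|\Gamma\|_F^2\ge\sigma^2/4$ and $\|Z\|_F^2\le Cd\sigma^2$. On that event,

$$d\|K\|_F^2\ge\frac{d\|\Gamma\|_F^2}{\|M'\|^2}\ge\frac{c\,d\sigma^2}{1+d\sigma^2}\ge\frac{c\,\tau_0}{2p}.$$

Hence $\mathbb E\Lambda^p\le1-c_1$, where $c_1>0$ depends only on $\tau_0$. On $\mathcal G$, Equation 9 and $\Phi>1/8$ give

$$(\Phi'/\Phi)^p\le e^{8p\lambda}\Lambda^p\le\Lambda^p+e^{8p\lambda}-1.$$

Finally, $\mathbb Ee^{8p\lambda}-1\le Cc_0\le c_1$ for sufficiently small $c_0$. This completes the proof of Lemma 2. ∎

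**Conclusion of the proof.** Let $u_1$ be the first column of $U$. Hadamard's inequality gives $\Phi(W_0)\le\|P_{W_0}u_1\|^2$, so Equation 5 implies

$$\mathbb E\mathcal V(W_0)\le2^{-p}+2^{m/2}e^{-d/16}.$$

Stop the process when $\Phi(W_t)$ first reaches $1/2$. At that time $\mathcal V=1$. Summing Lemma 2 over the steps bounds the probability of stopping by $\mathbb E\mathcal V(W_0)+CNe^{-cp}$. This proves Theorem 1. ∎

### A.2 Proof of Theorem 2

Write $z=(j,s)$ and $t=U^\top x$, and let $e_z$ be the one-hot code of $z$. For later use, we rely on only two properties of the input $(h,o)$ to the last hidden layer:

$$(h,o)=(Wx,e_z)\ \text{ if }\|Wx\|\le\tfrac14,\qquad\|(h,o)\|\le2\sqrt{m+2k}+\|Wx\|\ \text{ always}.\tag{10}$$

It suffices to obtain squared error $O(\varepsilon)$ with probability $1-O(\varepsilon)$ and then rescale $\varepsilon$. Below, "poly" denotes a polynomial in $m/\varepsilon$.

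**The first step.** At $W=0$, the output is a function $f_0(z)$, and

$$\nabla_Wf=J_zx^\top,\qquad J_z=\sum_ia_iv_i\mathbf 1\{r_{i,z}>0\}.$$

Use the learning rate $\eta/\sqrt n$ on the batch-averaged gradient. Since $\mathbb E[g_j(U^\top x)x]=U\mu_j$ and $\mathbb Ex=0$, the result is $W_1=\eta(AU^\top+\Delta)$, where

$$A=\frac1{\sqrt n}\sum_iv_i\alpha_i^\top,\qquad\alpha_i=\frac{a_i}{2k}\sum_j\big(\mathbf 1\{r_{i,(j,+)}>0\}-\mathbf 1\{r_{i,(j,-)}>0\}\big)\mu_j .$$

The sampling error satisfies

$$\mathbb E\|\Delta\|_F^2\le\frac{\mathbb E\big[(f_0-y)^2\|J_z\|^2\|x\|^2\big]}{nB}\le\frac{Cnmd}{B}.\tag{11}$$

The $\alpha_i$ are independent and centered, with covariance $\frac1{8k^2}\sum_j\mu_j\mu_j^\top\succ0$.

**A good readout exists.** Define the ideal features $\varphi_i^0=\operatorname{ReLU}(\eta v_i^\top At+r_{i,z})$. We claim that there is $C_*\ge1$ such that, for all small $\eta$ and all $n\ge n(\eta)$, the following holds with probability $1-O(\varepsilon)$. We have $\|A\|_F\le C_*$, and some $a^*\in\mathbb R^n$ satisfies

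$$\|a^{*\top}\varphi^0-f^\star\|_{L^2}\le\varepsilon,\qquad\sum_i|a_i^*|\big(1+\|(v_i,r_i)\|\big)\le C_*/\eta.\tag{12}$$

*General links.* By the central limit theorem, $A$ converges in law to an almost surely invertible Gaussian matrix. So there is a compact set $\mathcal K$ of invertible matrices that contains $A$ with probability at least $1-\varepsilon$ for all large $n$.

For each $A\in\mathcal K$, the target is a square-integrable function of $(At,e_z)$. One-hidden-layer networks with a bounded nonconstant activation are dense in $L^2$ of any finite measure (Hornik, 1991), and a bounded ramp is a difference of two ReLUs. Some finite sum

$$\sum_l\beta_l\operatorname{ReLU}(v_l^{*\top}At+r^*_{l,z})$$

therefore has error below $\varepsilon/2$. The same sum works in a neighborhood of $A$, so finitely many sums cover $\mathcal K$.

Fix $\eta$. As $n\to\infty$, each of the finitely many vectors $(v_l^*,\eta r_l^*)$ is approximated to any prescribed accuracy by some $(v_i,r_i)$, with probability tending to one. For the sum associated with the realized $A$, give those units the coefficients $\beta_l/\eta$. Homogeneity of the ReLU then proves Equation 12.

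*The linear task.* Given the $\alpha_i$, the rows of $A$ are independent Gaussian vectors with covariance $\frac1n\sum\alpha_i\alpha_i^\top$. For $n\ge\text{poly}$, Chebyshev's inequality puts this covariance within a factor two of $I/(8m^2)$, with probability $1-\varepsilon$. A standard Gaussian $m\times m$ matrix has least singular value below $\varepsilon/\sqrt m$ with probability $O(\varepsilon)$ (Edelman, 1988). Thus $\|A\|_F,\|A^{-1}\|\le\text{poly}$ with probability $1-O(\varepsilon)$.

Let $\beta_z=sA^{-\top}e_j$, so that $f^\star=\beta_z^\top At$. Set

$$a_i^*=\frac2{n\eta}\sum_{z'}\operatorname{sign}(r_{i,z'})\,v_i^\top\beta_{z'}.$$

For real $u$ and $r\neq0$,

$$\big|\operatorname{ReLU}(u+r)-\operatorname{ReLU}(r)-u\mathbf 1\{r>0\}\big|\le|u|^{3/2}|r|^{-1/2}.$$

The two averages

$$\frac2n\sum_i\operatorname{sign}(r_{i,z'})\operatorname{ReLU}(r_{i,z})\,v_i,\qquad\frac2n\sum_i\operatorname{sign}(r_{i,z'})\mathbf 1\{r_{i,z}>0\}\,v_iv_i^\top$$

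have means $0$ and $\mathbf 1\{z=z'\}I$. With probability $1-O(\varepsilon)$, for all $z,z'$, they are within $\text{poly}/\sqrt n$ of their means and $\frac1n\sum_i\|v_i\|^{5/2}|r_{i,z}|^{-1/2}\le\text{poly}$. On these events,

$$\|a^{*\top}\varphi^0-f^\star\|_{L^2}\le\text{poly}\cdot\Big(\frac1{\eta\sqrt n}+\sqrt\eta\Big).$$

Markov's inequality gives the second part of Equation 12. The claim therefore holds with $C_*=\text{poly}$, for $\eta\le1/\text{poly}$ and $n\ge\text{poly}/\eta^2$.

**Passing to the actual features.** Let $\varphi$ be the last hidden layer after the first step. Suppose that $\|\Delta\|_F\le\varepsilon/C_*$ and $2\eta C_*\le1$. Then $\|W_1\|_F\le2\eta C_*$, and

$$\mathbb P\big(\|W_1x\|>\tfrac14\big)\le2e^{-c/(\eta C_*)^2}.$$

Equations 10 and 12, with the Cauchy–Schwarz inequality on this exceptional event, give

$$\|a^{*\top}(\varphi-\varphi^0)\|_{L^2}\le\frac{C_*}\eta\Big(\eta\|\Delta\|_F+C\sqrt{m+k}\,e^{-c/(\eta C_*)^2}\Big).$$

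This is at most $2\varepsilon$ for small $\eta$. We choose $\eta$ first, then $n$, and then $B/d$ large enough that Equation 11 gives the required bound on $\Delta$ with probability $1-\varepsilon$.

**Training the readout.** With probability $1-\varepsilon$, the initial parameters have norm polynomial in $n,m,k,1/\varepsilon$. There is then a deterministic $H_0\ge1$, also polynomial in these quantities, with $\mathbb E\|\varphi\|^4\le H_0^2$. Use the learning rate $1/H_0$.

The function $\mathcal L(a)=\frac12\mathbb E(a^\top\varphi-f^\star)^2$ is convex and $H_0$-smooth. The population gradient iterates $\bar a^{(t)}$ therefore satisfy

$$\mathcal L(\bar a^{(T)})\le\mathcal L(a^*)+\frac{H_0\|a^{(0)}-a^*\|^2}{2T},\qquad\|\bar a^{(t)}\|\le\|a^{(0)}\|+Ct.$$

The SGD deviation $\delta^{(t)}=a^{(t)}-\bar a^{(t)}$ has mean zero. The population step is affine and nonexpansive, so

$$\mathbb E\|\delta^{(t+1)}\|^2\le\mathbb E\|\delta^{(t)}\|^2+\frac CB\big(1+\mathbb E\|a^{(t)}\|^2\big).$$

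For $B\ge CT$, it follows that

$$\mathbb E\mathcal L(a^{(T)})\le\mathcal L(\bar a^{(T)})+\frac{CH_0T(\|a^{(0)}\|+T)^2}{B}.$$

Choose $T$ and then $B$ to make the right side $O(\varepsilon^2)$, and apply Markov's inequality. The dimension $d$ enters only through Equation 11. For the linear task, every choice is polynomial in $m/\varepsilon$. ∎

### A.3 Proofs of Corollary 1 and Theorem 3

**Proof of Corollary 1.** Suppose that $\Phi(W)<1/2$, and let $S=U^\top P_WU$. Then

$$\operatorname{tr}(I-S)\ge1-\det S>\tfrac12 .$$

On the linear task, every function of $(j,s,Wx)$ has $\mathcal R\ge\operatorname{tr}(I-S)/m$. Theorems 1 and 2 now give part (b).

For part (a), choose $k\ge2m/\varepsilon$ unit vectors $\zeta_j\in\mathbb R^m$, any $m$ of which are linearly independent. There is $\theta>0$ such that, for every unit vector $v$, fewer than $m$ indices satisfy $|\zeta_j^\top v|<\theta$. Set

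$$g_j(t)=\sin(\omega\zeta_j^\top t),\qquad\omega\ge1.$$

The vectors $\mu_j=\omega e^{-\omega^2/2}\zeta_j$ span $\mathbb R^m$, so Theorem 2 applies. All links have the same second moment, which is at least $1/4$.

If $\Phi(W)<1/2$, then $I-S\succeq vv^\top/(2m)$ for some unit vector $v$. The conditional mean of $g_j(U^\top x)$ given $Wx$ has absolute value at most $\exp(-\omega^2\zeta_j^\top(I-S)\zeta_j/2)$. Every function of $(j,s,Wx)$ therefore satisfies

$$1-\mathcal R\le\frac mk+4e^{-\omega^2\theta^2/(2m)}.$$

For a sufficiently large constant $\omega$, this is at most $\varepsilon$. Theorem 1 completes the proof. ∎

**Proof of Theorem 3.** Use the sine links above. Let $\beta\ge2$ be an integer to be chosen, and draw $\iota$ uniformly from $\{0,\dots,2k\beta^{L-5}-1\}$. Define $(j,s)$ by

$$\iota\bmod2k=2(j-1)+(1+s)/2.$$

*Part (a).* The first layer computes $\operatorname{ReLU}(Wx+\iota e_1+\mathbf 1)$. Suppose that $\|Wx\|\le1/4$. After subtracting one, the first unit carries $u=\iota+(Wx)_1$, and the other units carry the remaining coordinates of $Wx$. Each of these values can be passed through a later layer by one shifted ReLU.

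Let

$$\operatorname{st}(u)=\operatorname{ReLU}(4u+\tfrac52)-\operatorname{ReLU}(4u+\tfrac32).$$

If $u$ is within $1/4$ of an integer $i$, then $\operatorname{st}(u)=\mathbf 1\{i\ge0\}$. If also $0\le i<\beta P$ for an integer $P$, then the map

$$u\mapsto u-P\sum_{l=1}^{\beta-1}\operatorname{st}(u-lP)$$

replaces $i$ by $i\bmod P$ and preserves $u-i$. It takes one layer of width at most $2\beta+m$. Apply it for $P=2k\beta^{L-6},\dots,2k$, which uses $L-5$ layers.

The next layer computes $\operatorname{st}(u-l)$ for $0\le l\le2k$ and passes on the $m$ carried values. Both $e_z$ and $Wx$ are affine functions of its output. One more layer clips each of these $m+2k$ numbers to $[-2,2]$. The result $(h,o)$ satisfies Equation 10.

Append the last hidden layer and the readout of Equation 4. The total depth is $L$. At $W=0$, no decoder unit has zero pre-activation, so BP computes the derivative used in Appendix A.2. That proof applies unchanged, with constants independent of $\beta$ and $L$.

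Now choose $\beta$ so large that all hidden widths are at most $w=3\beta$ and $(w+1)^\alpha\le\beta/2$.

*Part (b).* Fix $x$ and arbitrary weights, and let $\iota$ vary over the real line. With $\operatorname{ReLU}'(u)=\mathbf 1\{u>0\}$, the activation derivatives of the lowest $r$ layers are constant on each of at most $(w+1)^r$ intervals. Indeed, on each interval for the preceding layers, the next pre-activations are affine, and each unit adds at most one cut.

Since $\iota$ is independent of $x$, the derivatives of the lowest $\lfloor\alpha L\rfloor$ layers at $\iota$ and at $2\lfloor\iota/2\rfloor$ differ with probability at most

$$(w+1)^{\alpha L}\beta^{5-L}\le\beta^52^{-L}.$$

Modify the rule so that it evaluates these derivatives at $2\lfloor\iota/2\rfloor$. Run on the same samples, the two rules agree for $N$ samples except with probability $N\beta^52^{-L}$.

Regard $\lfloor\iota/2\rfloor$ as the context. It is uniform and independent of $s$, so the modified rule is cue-blind. The constants in Theorem 1 do not depend on the number of contexts. That theorem and the risk bound for the sine links prove part (b). ∎

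### A.4 Proofs of Theorem 4 and Proposition 1

**Proof of Theorem 4.** Write $u=U$. We bound the mutual information between $u$ and one step's observations, conditionally on the learner's past observations and randomness. Choose $V\in\mathbb R^{q\times d}$ with orthonormal rows whose span contains the rows of $W_t$, as a function of $W_t$ alone. We give the learner more information than it actually receives, in two stages.

*First stage.* Reveal all triples $(s_b,y_b,Vx_b)$. Their law depends on $u$ only through $a=Vu$, because

$$s_by_b\mid(s_b,Vx_b)\sim N\big(a^\top Vx_b,\ 2-\|a\|^2\big).$$

The Kullback–Leibler divergence between the batch laws for $a$ and $a'$ is at most $CB\|a-a'\|^2$. The unit ball has a $B^{-1/2}$-net of size at most $(3\sqrt B)^q$. Comparing with the uniform mixture of the laws on this net bounds the information by $q\log(3\sqrt B)+C$.

*Second stage.* The matrix $\Gamma$, whose rows are $(y_b-f_b)\gamma_b^\top$, is now known. Let $O$ be an orthonormal basis of its column space, and let $X^\perp$ have rows $(x_b^\perp)^\top$. Reveal $O^\top X^\perp$. Together with the first stage, this determines $G_t$.

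Put $u^\perp=(I-V^\top V)u$ and $\nu^2=1+\|u^\perp\|^2$. Given $u$ and the first stage, the values $\chi_b=s_by_b-a^\top Vx_b$ are known. The rows of $O^\top X^\perp$ are then independent Gaussian vectors on the kernel of $V$, with means $(O^\top\chi)_i\,u^\perp/\nu^2$ and covariance $I-u^\perp(u^\perp)^\top/\nu^2$.

Since $\|u^\perp\|^2/\nu^2\le1/2$, their joint divergence from standard Gaussian vectors is at most $\|\Pi\chi\|^2+q$. This reference law does not depend on $u$, so the second stage contributes at most $\mathbb E\|\Pi\chi\|^2+q$.

If $B\le q$, then $\mathbb E\|\Pi\chi\|^2\le2B\le2q$. Otherwise, condition on $u$ and $\mathcal F$, and apply Lemma 1 with $\xi_b=\chi_b/\nu$. The required orthogonality is the last identity in Equation 6. In both cases, $\mathbb E\|\Pi\chi\|^2\le Cq\log(2B)$.

*Summing over steps.* The chain rule and data processing give $I(u;W_T)\le CTq\log(2B)$. The variational formula for relative entropy and Equation 5 yield

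$$\tfrac d4\,\mathbb E\|P_{W_T}u\|^2\le I(u;W_T)+\tfrac q2\log2 .$$

Every function of $(s,W_Tx)$ has $\mathcal R\ge1-\|P_{W_T}u\|^2$, which proves the theorem. ∎

**Proof of Proposition 1.** For part (a), use $W_0=0$, batch size one, $f_b=0$ and $\gamma_b=e_{m+1}$. Let $M_t$ add $s_{t-1}$ times the last row to row $j_{t-1}$, and then erase the last row. Each update stores $y_tx_t^\top$ in the last row.

After $N+1$ steps, row $j$ equals

$$w_j=\sum_{t=0}^{N-1}\mathbf 1\{j_t=j\}\,s_ty_tx_t.$$

Thus $\frac mNw_j$ is an unbiased estimate of the $j$-th column of $U$. Its mean squared error is at most $\frac mN\mathbb E[y^2\|x\|^2]=m(2d+2)/N$. The predictor $\frac mN s\,w_j^\top x$ has the stated risk.

For part (b), let the rows of $W_t$ run through the coordinate vectors, $q$ at a time. Estimate each coordinate of $u$ by $\hat u_i=\frac1B\sum_bs_by_bx_{b,i}$. This estimate is unbiased and has variance at most $3/B$. The predictor $s\,\hat u^\top x$ therefore has expected risk at most $3d/B$. ∎
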